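\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Distancing Fatigue with Far-sighted Individuals:\\ Symmetric Equilibria Have a Single Peak\\ When Infection Is Costly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SIR model in which distancing causes fatigue and far-sighted individuals take this into account. Carnehl, Fukuda, and Kos showed that fatigue cannot cause a second wave among myopic individuals, and left the far-sighted case open. We keep their quadratic distancing cost and exponentially fading fatigue. We assume that infection costs more than complete isolation at maximal fatigue for the longer of two periods: the planning horizon and the duration of fatigue. We then prove that an initially growing epidemic has exactly one peak in every symmetric equilibrium. Equilibria exist and are all symmetric if fatigue accumulates at a moderate rate or the disease spreads slowly. Foresight does change the onset of the epidemic. In symmetric equilibria that start from a small seed, distancing is postponed altogether exactly when the unmitigated growth rate exceeds the sum of the discount rate and the fatigue recovery rate.
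\end{abstract}

\section{Introduction}

People tire of avoiding one another, and they know that they will. Someone who expects a long epidemic may save her effort for its worst weeks. She may also conclude that she will not hold out, and that there is little point in protecting herself now. This paper asks whether such reasoning can make a receding epidemic grow again.

Carnehl, Fukuda, and Kos (2022), henceforth CFK, introduce a behavioral SIR model in which past distancing raises the current cost of distancing. They prove that fatigue by itself produces no second wave. This matters for policy, because it points to other causes of a resurgence, such as the end of a lockdown. Their individuals are myopic, however. For far-sighted individuals CFK report simulations without fatigue, and they regard an analytical characterization of equilibria as out of reach.

Foresight adds two forces that could overturn their conclusion. The prospect of costly distancing lowers the value of remaining susceptible. It also raises the shadow cost of becoming tired. Both forces reduce distancing when a wave is expected, so the expectation of a second wave might be self-fulfilling.

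We show that this does not happen when infection is sufficiently costly. In every symmetric equilibrium, an epidemic that grows at the outset has exactly one peak (Proposition~\ref{prop:main}). The only restriction on parameters is Assumption~\ref{as:cost}, a lower bound on the cost of infection. When the discount rate is at most the fatigue recovery rate, this bound is CFK's own condition for their far-sighted model, applied to the highest attainable distancing cost. At higher discount rates it is stronger than theirs.

Three further results hold under the same assumption. First, equilibria exist and are all symmetric if fatigue accumulates moderately or the disease spreads slowly (Proposition~\ref{prop:exist}). Second, in symmetric equilibrium individuals initially ignore a small outbreak exactly when its growth rate exceeds the sum of the discount and fatigue recovery rates (Proposition~\ref{prop:delay}). Third, the peak remains unique if individuals foresee the path of fatigue but treat it as given (Proposition~\ref{prop:given}).

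As in CFK, our proof examines a hypothetical trough of prevalence. Here behavior at the trough depends on the whole future, so we use both ends of the time axis. The terminal conditions imply that fatigue is accumulating quickly at the last trough. Tracing the equilibrium backward from there shows that prevalence must have been falling since time zero.

\textbf{Related Literature.} The closest work is CFK. We take the fatigue process from their Section 3 and the payoffs from their Appendix D. The fatigue process goes back to Baucells and Zhao (2019), and the rational treatment of a stock that shifts one's own preferences is in the tradition of Becker and Murphy (1988).

Without fatigue, Carnehl, Fukuda, and Kos (2023) obtain a single peak for myopic individuals. Forward-looking distancing is studied by Reluga (2010), Rachel (2020), and Toxvaerd (2020), among others. More recently, Schnyder et al.\ (2025) solve an infinite-horizon SIR game analytically, and Olson and Reluga (2026) prove uniqueness in a finite-horizon SI game. None of these games has a fatigue stock. Caulkins et al.\ (2021) study lockdown fatigue numerically in a planner's problem, and Mohammed and Alsammani (2026) treat fatigue in a model without optimization. Our derivation of the first-order conditions, the envelope identity behind Lemma~\ref{lm:basic}, and the fixed-point argument use standard techniques. The new steps toward the main result are Lemmas~\ref{lm:trap}--\ref{lm:back}.

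\section{Model}

Time is $t\in[0,\infty)$. The initial shares of susceptible and infected individuals are $S_0,I_0>0$, with $S_0+I_0\le1$. The transmission rate is $\beta>0$, the recovery rate is $\gamma>0$, and immunity is permanent.

Each initially susceptible individual $i\in[0,1]$ chooses a \emph{plan}, a measurable function $d_i:[0,\infty)\to[0,1]$ that gives her distancing while she is susceptible. Her exposure is $\eps_i=1-d_i$. She is still susceptible at $t$ with probability $q_i(t)=\exp(-\int_0^t\beta\eps_iI\,ds)$. A jointly measurable profile of plans generates the epidemic
\begin{equation}\label{eq:sir}
S=S_0\int_0^1q_i\,di,\qquad \dot I=I\Big(\beta S_0\int_0^1q_i\eps_i\,di-\gamma\Big).
\end{equation}

\subsection{Fatigue and Payoffs}

Distancing has the flow cost $c_id_i^2/2$, where
\begin{equation}\label{eq:c}
\dot c_i=kd_i-r(c_i-c_0).
\end{equation}
Here $c_0>0$ is the baseline cost, $k>0$ the fatigue accumulation rate, and $r>0$ the fatigue recovery rate. Let $\bar c:=c_0+k/r$. Everyone starts from the same cost $c(0)\in[c_0,\bar c)$, and $c_i$ stays in that interval.

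The discount rate is $\rho>0$. Let $\pi_S$ be the flow payoff of a susceptible individual, $V_I$ the continuation value upon infection, and $\pi:=\pi_S-\rho V_I$. Up to a constant, individual $i$'s payoff is
\begin{equation}\label{eq:U}
U(d_i)=\int_0^\infty e^{-\rho t}q_i\Big(\pi-\frac{c_id_i^2}{2}\Big)dt .
\end{equation}
The cost of infection to someone who would otherwise face no risk is $\bar\eta:=\pi/\rho$. We maintain the following assumption unless stated otherwise.

\begin{assm}\label{as:cost}
$\displaystyle \bar\eta>\frac{\bar c}{2}\max\Big\{\frac1\rho,\frac1r\Big\}$.
\end{assm}

For $\rho\le r$ this reads $\pi_S-\bar c/2>\rho V_I$, the condition in Appendix D of CFK.

\subsection{Equilibrium and Behavior}

\begin{defi}
An \emph{equilibrium} is a profile of plans in which each $d_i$ maximizes (\ref{eq:U}) subject to (\ref{eq:c}), given the path $I$ generated by (\ref{eq:sir}). It is \emph{symmetric} if all individuals choose the same plan.
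\end{defi}

We drop the index $i$ and write
\[
h:=\beta I,\qquad g:=\dot h/h,\qquad \lambda:=\eps h,\qquad \kappa:=\rho+r,\qquad Q:=e^{-\rho t}q .
\]
Along a plan, the cost of infection and the shadow cost of the fatigue caused by distancing are
\[
\eta(t):=\int_t^\infty\frac{Q(s)}{Q(t)}\Big(\pi-\frac{cd^2}{2}\Big)ds,\qquad
m(t):=\int_t^\infty e^{-r(s-t)}\frac{Q(s)}{Q(t)}\frac{kd^2}{2}\,ds .
\]
They satisfy
\begin{equation}\label{eq:adj}
\dot\eta=(\rho+\lambda)\eta-\pi+\frac{cd^2}{2},\qquad \dot m=(\kappa+\lambda)m-\frac{kd^2}{2}.
\end{equation}

\begin{lmm}\label{lm:foc}
Let $h:[0,\infty)\to(0,\beta]$ be locally Lipschitz. After a change on a null set, every best response to $h$ satisfies
\begin{equation}\label{eq:foc}
d=\min\Big\{1,\max\Big\{0,\frac{h\eta-m}{c}\Big\}\Big\}.
\end{equation}
Moreover, $\underline\eta:=(\pi-\bar c/2)/\rho\le\eta\le\bar\eta$ and $0\le m\le k/(2\kappa)$. If the essential supremum of $g$ on $[t,\infty)$ is below $\kappa$, then $d(t)>0$.
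\end{lmm}

We always use this continuous version of a best response. The myopic rule of CFK is (\ref{eq:foc}) with $m=0$ and constant $\eta$.

The payoff need not be concave in the plan, so symmetry requires an argument. Let
\[
h^\circ:=\frac{\bar c+k/(2\kappa)}{\underline\eta},\qquad \bar h:=\min\big\{\beta,\max\{\beta I_0,h^\circ\}\big\}.
\]

\begin{prop}\label{prop:exist}
Suppose that either (i) $k\big(1+\frac{\bar h}{2\kappa}\big)<2c_0(\kappa+r)$ or (ii) $\beta-\gamma\le r$. Then an equilibrium exists, and every equilibrium is symmetric.
\end{prop}

If $\pi\ge2\bar c$ and $\beta I_0\le\rho$, then $\bar h\le\rho$. Condition (i) then holds whenever $k\le4rc_0$, that is, whenever fatigue can at most quintuple the distancing cost. Neither (i) nor (ii) is assumed in the later results.

\begin{example}\label{ex:cal}
The baseline illustration of fatigue in CFK has $\beta=0.3+\frac17$, $\gamma=\frac17$, $\bar\eta=2761.63$, $c_0=2$, $k=0.02$, and $r=0.05$. Assumption~\ref{as:cost} holds for every daily discount rate $\rho\ge0.00044$. So does (i), since its left side is below $0.11$ and its right side is above $0.4$.
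\end{example}

\section{Single-Peaked Prevalence under Distancing Fatigue}

Throughout this section we fix a symmetric equilibrium. We first describe how distancing evolves, and then study the times at which prevalence could turn upward.

\subsection{The Dynamics of Distancing}

Let $d^*:=1-\gamma/(\beta S)$ be the level of distancing that holds prevalence constant. It is non-increasing in time, and $g=\beta S(d^*-d)$.

A \emph{state} is a vector $X=(c,m,d,h)$ with $c\in[c_0,\bar c)$, $m\ge0$, $d\in[0,1]$, and $h>0$. Besides $\eps$ and $\lambda$, we use the following functions of the state:
\begin{align*}
u&:=kd-r(c-c_0), & v&:=(\kappa+\lambda)m-\tfrac12kd^2, & x&:=cd+m,\\
\omega&:=d-\tfrac12d^2, & \alpha&:=\kappa d+h\omega, & b&:=\eps\lambda c,
\end{align*}
and
\begin{align}
A&:=\tfrac12kd^2+rc_0d+\pi h+rm-\alpha c \label{eq:A1}\\
&\phantom{:}=ud+v-\lambda m-\rho x+h(\pi-c\omega).\label{eq:A2}
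\end{align}
In equilibrium $u=\dot c$ and $v=\dot m$. Where $0<d<1$ we have $x=h\eta$, and differentiating this equality gives
\begin{equation}\label{eq:dyn}
c\dot d=gx-A,\qquad \dot g=-\beta S(\dot d+\eps\lambda).
\end{equation}
Thus $A/c$ is the rate at which distancing erodes when prevalence is flat. Prevalence turns upward if this rate exceeds $b/c$, the erosion that the depletion of susceptibles can absorb.

\begin{lmm}\label{lm:basic}
The following hold.
\begin{enumerate}
\item $g(t)<0$ for all large $t$, and $m(t)\to0$.
\item If $g(t)\le0$, then $d(t)>0$.
\item If $g\le0$ on $[t,\infty)$, then $N(t)\ge0$, where $N:=\dot\eta+mu/k$.
\end{enumerate}
\end{lmm}

The last part says that, at a fixed level of fatigue, the value of being susceptible does not fall once the epidemic is receding for good.

\subsection{Troughs and the Main Result}

By Lemma~\ref{lm:basic}, $0<d<1$ at every zero of $g$, so $g$ is continuously differentiable nearby. Call $t>0$ a \emph{trough} if $g(t)=0$ and $\dot g(t)\ge0$. By (\ref{eq:dyn}), $A\ge b>0$ at a trough.

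We need three preliminary results. Let $\bar\rho:=\max\{\rho,r\}$, and let $\mathcal B$ be the set of states with
\[
0<d<1,\qquad A>0,\qquad v>0,\qquad \bar\rho A+rv>\alpha u .
\]
In these states individuals are cutting back on distancing while the shadow cost of fatigue rises. In a receding epidemic this would go on forever, which is incompatible with a vanishing shadow cost.

\begin{lmm}\label{lm:trap}
Suppose that $g\le0$ on $[t,\infty)$. Let $d'\in[d(t),1)$ and $h':=(c(t)d'+m(t))/\eta(t)$. Then $(c(t),m(t),d',h')\notin\mathcal B$.
\end{lmm}

The next lemma carries this restriction back across the final wave. Whatever individuals expect of that wave, it can begin only while fatigue is accumulating quickly. We write $v^+:=\max\{v,0\}$.

\begin{lmm}\label{lm:forward}
Let $t_1$ be a trough. Suppose that, for some $t_2\ge t_1$, $g\ge0$ on $[t_1,t_2]$ and $g\le0$ on $[t_2,\infty)$. Then, at $t_1$,
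\begin{equation}\label{eq:key}
\alpha u\ge\bar\rho A+rv^+\qquad\text{and}\qquad\kappa m\le2kd^2 .
\end{equation}
\end{lmm}

Fatigue cannot accumulate that quickly after an earlier wave.

\begin{lmm}\label{lm:back}
If (\ref{eq:key}) holds at a trough $t_1$, then $g<0$ on $[0,t_1)$.
\end{lmm}

Together, the lemmas yield the main result.

\begin{prop}\label{prop:main}
Under Assumption~\ref{as:cost}, every symmetric equilibrium has the following properties.
\begin{enumerate}
\item There are times $0\le t_1\le t_2<\infty$ such that $\dot I<0$ on $(0,t_1)$, $\dot I>0$ on $(t_1,t_2)$, and $\dot I<0$ on $(t_2,\infty)$.
\item If $\dot I(0)>0$, then prevalence is single-peaked: $\dot I$ has exactly one zero, and $\ddot I<0$ there.
\end{enumerate}
\end{prop}

The result does not require the equilibrium to be unique. If there are several symmetric equilibria, none has a second wave. Under either condition of Proposition~\ref{prop:exist}, and hence in Example~\ref{ex:cal}, it covers all equilibria.

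It also applies after a lockdown. CFK model a lockdown as a temporary reduction of the baseline cost. Once the last such policy has ended, a symmetric equilibrium continues as a symmetric equilibrium of our model with some inherited fatigue. Since $c(0)$ is arbitrary in Proposition~\ref{prop:main}, at most one wave follows the reopening, whether or not the reopening was announced.

\section{The Role of Pacing Oneself}

Although foresight leaves the number of peaks unchanged, it alters the onset of the epidemic. Myopic individuals distance a little at any positive prevalence. Far-sighted individuals may prefer to stay rested.

\begin{prop}\label{prop:delay}
Let $S_0=1-I_0$.
\begin{enumerate}
\item If $\beta-\gamma\le\rho+r$, then $d(t)>0$ for all $t$ in every symmetric equilibrium.
\item If $\beta-\gamma>\rho+r$, there is $\underline I>0$ such that, for every $I_0<\underline I$ and every symmetric equilibrium, $d=0$ until prevalence reaches $\underline I$.
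\end{enumerate}
\end{prop}

Looking backward from the wave, the risk of infection shrinks at a rate close to $\beta-\gamma$, while the shadow cost of fatigue shrinks at most at a rate close to $\rho+r$. When the first rate is larger, the shadow cost dominates at early dates. The threshold $\underline I$ does not depend on the size of the seed.

Appendix D of CFK lets far-sighted individuals treat the cost path as given. To add fatigue to that formulation, call a common plan a \emph{cost-taking equilibrium} if it maximizes (\ref{eq:U}) when both $I$ and $c$ are held fixed at the paths it generates. Such individuals foresee fatigue but do not pace themselves. A weaker assumption then suffices.

\begin{prop}\label{prop:given}
Replace Assumption~\ref{as:cost} by $\pi>\bar c/2$. A cost-taking equilibrium exists. In every such equilibrium with $\dot I(0)>0$, prevalence is single-peaked.
\end{prop}

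\section{Conclusion}

When infection is costly in the sense of Assumption~\ref{as:cost}, fatigue does not cause a second wave in any symmetric equilibrium, even though individuals foresee it and manage it optimally. The central conclusion of CFK therefore does not rest on myopia. Foresight can, however, produce an initial period with no voluntary response at all.

Some questions remain. We do not prove that the equilibrium is unique. Outside the conditions of Proposition~\ref{prop:exist}, we neither establish that a symmetric equilibrium exists nor describe asymmetric ones. We also do not know whether Assumption~\ref{as:cost} can be dropped. It excludes the very strong fatigue that CFK use to simulate China's lockdown.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baucells, M. and L. Zhao (2019): ``It Is Time to Get Some Rest,'' \emph{Management Science}, 65, 1717--1734.
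\item Becker, G. S. and K. M. Murphy (1988): ``A Theory of Rational Addiction,'' \emph{Journal of Political Economy}, 96, 675--700.
\item Carnehl, C., S. Fukuda, and N. Kos (2022): ``Time-varying Cost of Distancing: Distancing Fatigue and Lockdowns,'' arXiv:2206.03847.
\item Carnehl, C., S. Fukuda, and N. Kos (2023): ``Epidemics with Behavior,'' \emph{Journal of Economic Theory}, 207, 105590.
\item Caulkins, J. P., D. Grass, G. Feichtinger, R. F. Hartl, P. M. Kort, A. Prskawetz, A. Seidl, and S. Wrzaczek (2021): ``The Optimal Lockdown Intensity for COVID-19,'' \emph{Journal of Mathematical Economics}, 93, 102489.
\item Mohammed, M. and A. Alsammani (2026): ``Long-term Coexistence of Epidemics and Risk Awareness: Impacts of Adaptive Human Response and Fatigue,'' arXiv:2607.18301.
\item Olson, C. D. and T. C. Reluga (2026): ``Social Distancing Equilibria in Games under Conventional SI Dynamics,'' arXiv:2603.12107.
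\item Rachel, \L. (2020): ``An Analytical Model of Covid-19 Lockdowns,'' CFM Discussion Paper 2020-29.
\item Reluga, T. C. (2010): ``Game Theory of Social Distancing in Response to an Epidemic,'' \emph{PLoS Computational Biology}, 6, e1000793.
\item Schnyder, S. K., J. J. Molina, R. Yamamoto, and M. S. Turner (2025): ``Understanding Nash Epidemics,'' \emph{Proceedings of the National Academy of Sciences}, 122.
\item Toxvaerd, F. (2020): ``Equilibrium Social Distancing,'' working paper, University of Cambridge.
\end{list}

\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lm:foc}]
Let $y:=h\eta-m$. Take another plan $d'$, with associated $c'$ and $Q'$, and put $\Delta:=d'-d$ and $\phi:=c'-c$. Then $\dot\phi=k\Delta-r\phi$ and $\phi(0)=0$. Differentiate $Q'(\eta-m\phi/k)$ using (\ref{eq:adj}), add $Q'(\pi-c'd'^2/2)$, and integrate. Since $\eta(0)=U(d)$, this yields
\begin{equation}\label{eq:diff}
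U(d')-U(d)=\int_0^\infty Q'\Big[(y-cd)\Delta-\frac{c'\Delta^2}{2}-\Big(d+\frac{hm}{k}\Big)\phi\Delta\Big]dt .
\end{equation}
Let $d$ be optimal. Applying (\ref{eq:diff}) to the plan $d+s\Delta$ and letting $s\downarrow0$ gives $\int Q(y-cd)\Delta\,dt\le0$ for every $d'$. This is equivalent to (\ref{eq:foc}).

The lower bound on $\eta(t)$ holds because the individual can isolate completely from $t$ on. The other bounds follow from the definitions.

Finally, (\ref{eq:adj}) gives
\begin{equation}\label{eq:y}
\dot y=(g+\rho+\lambda)y+(g-r)m-\pi h+\tfrac12(hc+k)d^2 .
\end{equation}
At a zero of $y$ we have $d=0$, $m=h\eta>0$, and $\pi h\ge\rho m$. Under the hypothesis on $g$, therefore, $\dot y<0$ almost everywhere near any zero of $y$ in $[t,\infty)$. If $y(t)\le0$, then $y\le0$ and $d=0$ forever after. But then $m(t)=0$ and $y(t)>0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:exist}]
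\emph{Step 1: under (i), a path $h\le\bar h$ has at most one best response.} Let $d$ be optimal, so that $(y-cd)\Delta\le0$ in (\ref{eq:diff}). The coefficient $d+hm/k$ lies in $[0,a]$, where $a:=1+\bar h/(2\kappa)$. Integration by parts gives
\[
\int_0^\infty Q'\phi\Delta\,dt=\frac1k\int_0^\infty Q'(\phi\dot\phi+r\phi^2)\,dt\ge\frac{\kappa+r}{2k}\int_0^\infty Q'\phi^2dt .
\]
Write the coefficient as $a/2$ plus a term of absolute value at most $a/2$. Then
\[
U(d)-U(d')\ge\int_0^\infty Q'\Big[\frac{c_0}{2}\Delta^2-\frac a2|\phi\Delta|+\frac{a(\kappa+r)}{4k}\phi^2\Big]dt .
\]
The quadratic form is positive definite by (i).

\emph{Step 2: a path with $\operatorname{ess\,sup}g<r$ has at most one best response.} Along a best response, $z:=y/c$ is positive by Lemma~\ref{lm:foc}, and $d=\min\{z,1\}$. By (\ref{eq:y}),
\begin{equation}\label{eq:z}
\dot z=(g+\kappa+\lambda)z+\frac{hd^2}{2}-\frac{(r-g)m+\pi h+rc_0z+kd(z-d/2)}{c},
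\end{equation}
and the last numerator is positive.

Let $d$ and $d'$ both be optimal, so that $\eta(0)=\eta'(0)$. If $m(0)=m'(0)$, they coincide, because (\ref{eq:c}), (\ref{eq:adj}), and (\ref{eq:foc}) form a locally Lipschitz system. Otherwise let $m(0)>m'(0)$, so that $z(0)<z'(0)$. While $z\le z'$ we have $c\le c'$ and $\dot m-\dot m'\ge\kappa(m-m')>0$. By (\ref{eq:z}), $z-z'$ would be strictly decreasing just before a first time at which it vanished. Hence there is no such time, and $m-m'$ is unbounded. This contradicts Lemma~\ref{lm:foc}.

\emph{Step 3: symmetry and existence.} By Lemma~\ref{lm:foc}, a best response equals $1$ whenever $h\ge h^\circ$. Hence $h\le\bar h$ in every equilibrium. Also $g\le\beta S_0-\gamma<\beta-\gamma$. Steps 1 and 2 now give symmetry.

The set of plans is convex, and it is compact and metrizable in the weak topology of $L^2(e^{-\rho t}dt)$. The equations for $S$, $I$, $c$, and $q$ are affine in the plan and have uniformly Lipschitz solutions. By the Arzel\`a--Ascoli theorem and uniqueness of these solutions, weak convergence of plans implies locally uniform convergence of the paths.

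Consider the payoff of a plan against $\min\{h,\bar h\}$, where $h$ is generated by a common plan. It is continuous in the common plan. It is jointly upper semicontinuous, because the cost is convex in $d$. Best responses therefore exist and have a closed graph, and they are unique by Step 1 or Step 2. The Schauder--Tychonoff theorem, by which a continuous self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point, now applies. At a fixed point $d=1$ whenever $h>\bar h$. Thus $h\le\bar h$, and the fixed point is an equilibrium.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:basic}]
Prevalence is Lipschitz and $\gamma\int_0^\infty I\,dt\le1$, so $I\to0$. Since $d\le\beta\bar\eta I/c_0$, also $d\to0$ and $m\to0$. If $\beta S\ge\gamma$ held forever, then $g\ge-\gamma d$, and so $\dot I\ge-CI^2$ for a constant $C$. Then $I$ would not be integrable. Hence eventually $\beta S<\gamma$ and $g<0$.

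If $g(t)\le0$ and $d(t)=0$, then $\beta S(t)\le\gamma$, so $g\le0$ from $t$ on. This contradicts the last part of Lemma~\ref{lm:foc}.

For the third part, note that
\[
N=(\rho+h)\eta-\pi-\frac{r(c-c_0)m}{k}-\max_{s\in[0,1]}\Big(ys-\frac{cs^2}{2}\Big).
\]
The envelope theorem and (\ref{eq:adj}) give $\dot N=(\rho+\lambda)N+\lambda\eta g$. As $N$ is bounded, $Q(t)N(t)=-\int_t^\infty Q\lambda\eta g\,ds\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:trap}]
Fix $\theta\in\{0,1\}$ and a continuous function $g\le0$. Consider a path of states with $d>0$ that solves
\begin{equation}\label{eq:flow}
\dot c=\theta u,\qquad\dot m=\theta v,\qquad\dot h=gh,\qquad c\dot d=gx-\theta A .
\end{equation}
We show that it cannot leave $\mathcal B$. In $\mathcal B$ we have $\dot d\le gd\le0$, so $d$ stays below $1$ and $\dot\alpha\le0$.

First, $\lambda m\le v+kd^2/2$ implies
\begin{equation}\label{eq:v}
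\dot v=\theta(\kappa+\lambda)v+g\lambda m-(kd+hm)\dot d\ \ge\ \big(\theta(\kappa+\lambda)+g\big)v .
\end{equation}

Second, the partial derivatives of (\ref{eq:A1}) satisfy
\begin{equation}\label{eq:partial}
\begin{gathered}
A_c=-\alpha,\qquad A_m=r,\qquad A_d=u-(\rho+\lambda)c,\\
hA_h+dA_d=A-v+(\rho+\lambda)m-\lambda cd .
\end{gathered}
\end{equation}
Therefore
\begin{equation}\label{eq:Adot}
\dot A=g\Big[A-v+\frac{um}{c}-\lambda cd\Big]+\theta\Big[\Big(\rho+\lambda-\frac uc\Big)A+rv-\alpha u\Big].
\end{equation}
By (\ref{eq:A1}), $rm\le A+\alpha c$. In $\mathcal B$ this gives $um/c\le v+(\bar\rho+u^+/c)A/r$. Also $rv-\alpha u\ge-\bar\rho A$ in $\mathcal B$. Hence $\dot A\ge-CA$ for a locally bounded function $C$.

Third, let $\Psi:=\bar\rho A+rv-\alpha u$ and suppose $u>0$. Using $\dot u=k\dot d-\theta ru$, (\ref{eq:v}), and (\ref{eq:Adot}), and dropping non-negative terms,
\begin{align*}
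\dot\Psi\ge{}& g\Big[\bar\rho A+rv-\alpha kd-(\alpha k-\bar\rho u)\frac mc\Big]\\
&+\theta\Big[(\alpha k-\bar\rho u)\frac Ac+\bar\rho\rho A+\bar\rho(rv-\alpha u)+r\alpha u\Big].
\end{align*}
Since $u\le kd$, we have $\alpha k\ge\bar\rho u$, and the first bracket is at most $\Psi$. The last three terms of the second bracket sum to
\[
\bar\rho(\kappa-\bar\rho)A+(\bar\rho-r)\Psi+r^2v\ge0 .
\]
Thus $\dot\Psi\ge g\Psi$.

At a first exit time from $\mathcal B$, Gronwall's inequality gives $v>0$ and $A>0$. So $\Psi=0$ at that time, which forces $u>0$. But then $\dot\Psi\ge g\Psi$ just before, and $\Psi$ cannot reach zero. The path therefore stays in $\mathcal B$.

Now suppose that $(c(t),m(t),d',h')\in\mathcal B$. Run (\ref{eq:flow}) from this state with $\theta=0$ and $g=-1$. This lowers $d$ and keeps $c$, $m$, and $x/h=\eta(t)$ fixed. Since $0<d(t)\le d'<1$, the path reaches the equilibrium state $X(t)$, and so $X(t)\in\mathcal B$. From $t$ on, the equilibrium has $d>0$ by Lemma~\ref{lm:basic}, and while $d<1$ it solves (\ref{eq:flow}) with $\theta=1$. It stays in $\mathcal B$, so $\dot m>0$ forever. This contradicts $m\to0$.
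\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:forward}]
A subscript $1$ denotes a value at $t_1$. On $[t_1,t_2]$ we have $d\le d^*\le d_1<1$ and $h\ge h_1$. In particular $h\eta\le cd+m$ there, by (\ref{eq:foc}). Suppose that the first inequality in (\ref{eq:key}) fails.

\emph{Step 1: crossing the wave.} Define
\[
m_*:=\frac{kd_1^2}{2(\kappa+\lambda_1)},\qquad M:=\max\{m,m_*\},\qquad\Delta:=d_1-d,\qquad\Theta:=cd_1+M-h_1\eta .
\]
Then $\Delta\ge0$ and $\Theta\ge0$ on $[t_1,t_2]$. Since $\kappa m_*\le k\omega_1$,
\begin{equation}\label{eq:a}
d_1+h_1m_*/k\le\alpha_1/\kappa\le\alpha_1/\bar\rho .
\end{equation}
A tilde denotes evaluation at the state $(c,M,d_1,h_1)$. Thus $\tilde u=u+k\Delta$ and $\tilde v\ge0$, and (\ref{eq:A2}) becomes
\begin{equation}\label{eq:tilde}
\tilde A+\rho\Theta=\tilde ud_1+\tilde v-h_1(\rho\eta-\pi+c\omega_1+\eps_1M).
\end{equation}
By (\ref{eq:adj}) and $h\eta\le cd+m$,
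\begin{equation}\label{eq:eta}
\dot\eta\le\rho\eta-\pi+c\omega+\eps m\le\rho\eta-\pi+c\omega_1+(\eps_1+\Delta)M .
\end{equation}
Considering the cases $m>m_*$ and $m\le m_*$ separately shows that, almost everywhere,
\[
\dot M\ge\tilde v+h_1\Delta(M-m_*)\ge0 .
\]
Combining the last four displays gives
\[
\dot\Theta\ge\tilde A+\rho\Theta-\Delta(kd_1+h_1m_*)\ge\tilde A+\rho\Theta-k\Delta\alpha_1/\bar\rho .
\]

Let $\nu:=\bar\rho-r\in[0,\rho)$, and put
\[
Y:=\tilde A+\nu\Theta,\qquad P:=\bar\rho Y+r\tilde v-\alpha_1\tilde u .
\]
The time derivative of $\tilde A$ is $r\dot M-\alpha_1u$. Hence
\[
\dot Y\ge\nu Y+r\tilde v-\alpha_1u-\nu k\Delta\alpha_1/\bar\rho\ \ge\ P-rY .
\]
The function $\tilde v$ is non-decreasing, and the time derivative of $\tilde u$ is $-ru$. The first bound on $\dot Y$ therefore gives
\[
\dot P\ge\nu\bar\rho Y+\bar\rho r\tilde v-\nu\alpha_1(u+k\Delta)\ge\nu P .
\]
At $t_1$ we have $Y\ge A_1>0$ and $\tilde v=v_1^+$, so $P>0$ by our supposition. It follows that $P>0$ and $Y>0$ at $t_2$.

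\emph{Step 2: a contradiction at $t_2$.} In this step all variables are evaluated at $t_2$. Suppose first that $m\le m_*$, so that $\tilde v=0$. Note that $\eps+u/k=\eps_1+\tilde u/k\ge0$. The first inequality in (\ref{eq:eta}) gives
\[
N\le\rho\eta-\pi+c\omega_1+m_*(\eps_1+\tilde u/k).
\]
By (\ref{eq:tilde}) and (\ref{eq:a}),
\[
h_1N\le(d_1+h_1m_*/k)\tilde u-\tilde A-\rho\Theta\le\alpha_1\tilde u^+/\bar\rho-Y<0 .
\]
This contradicts Lemma~\ref{lm:basic}.

Suppose next that $m>m_*$. Consider the state $X':=(c,m,d_1,h')$, where $h':=(cd_1+m)/\eta=h_1+\Theta/\eta$. Then $v(X')\ge\tilde v>0$. Assumption~\ref{as:cost} gives $\pi-\nu\eta\ge\min\{\rho,r\}\bar\eta>\bar c/2\ge\bar c\omega_1$, and so
\[
A(X')=\tilde A+(\pi-c\omega_1)\frac{\Theta}{\eta}\ge Y+(\bar c-c)\omega_1\frac\Theta\eta>0 .
\]
Moreover $\alpha(X')=\alpha_1+\omega_1\Theta/\eta$ and $u(X')=\tilde u\le r(\bar c-c)$. Hence $\bar\rho A+rv-\alpha u\ge P>0$ at $X'$. Thus $X'\in\mathcal B$, contradicting Lemma~\ref{lm:trap}. This proves the first inequality in (\ref{eq:key}). In particular, $u_1>0$.

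\emph{Step 3: the second inequality.} Let $\hat d:=\sqrt{\kappa m/(2k)}\le1/2$, and suppose that $d_1<\hat d(t_1)$. While $d\le\hat d$ we have $\dot m\ge\frac34\kappa m$, so $\hat d$ grows at a proportional rate of at least $\frac38\kappa$. As $m$ is bounded, there is a first time $s>t_1$ at which $d=\hat d$.

At $s$ we have $d>d_1\ge d^*$, so $g<0$. We also have $u(s)\ge0$, because $u_1>0$ and $d\le d(s)$ on $[t_1,s]$. Since $\eta\le\bar\eta$ and $\omega\le3/8$ at $s$, Assumption~\ref{as:cost} gives
\[
\rho-\frac{\pi-c\omega}{\eta}\le\frac{c\omega}{\bar\eta}\le2\omega\min\{\rho,r\}\le\frac38\kappa .
\]
By (\ref{eq:dyn}) and (\ref{eq:A2}), with $x=h\eta$ and $v-\lambda m=\frac34\kappa m$,
\[
c\dot d\le\tfrac38\kappa(cd+m)-\tfrac34\kappa m<\tfrac38\kappa cd .
\]
So $d$ grows more slowly than $\hat d$ at $s$ and cannot have reached it from below.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm:back}]
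Let $G:=A-b-gm$. Where $0<d<1$, (\ref{eq:dyn}) reads
\begin{equation}\label{eq:G}
\dot d=gd-\eps\lambda-G/c,\qquad\dot g=\beta S(G/c-gd).
\end{equation}
Thus $G(t_1)\ge0$. Let $t_0$ be the infimum of the times $t\in[0,t_1]$ such that $G\ge0$ and $0<d<1$ on $[t,t_1]$.

\emph{Step 1: comparison with the trough.} On $(t_0,t_1]$, (\ref{eq:G}) and $g(t_1)=0$ imply $g\le0$ and $\dot d\le gd\le0$. Hence $\dot u\le-ru$. Since $u_1>0$, it follows that $u>0$ and $c\le c_1$. Put $\Delta:=d-d_1\ge0$ and $z:=h/h_1$. On $[t_0,t_1]$ we obtain $1\le z\le d/d_1$ and
\begin{equation}\label{eq:comp}
u\ge u_1+k\Delta,\quad\alpha\ge z\alpha_1,\quad\lambda\le z\lambda_1,\quad b\le zb_1,\quad d_1\le d^*\le d .
\end{equation}
Because $A_1\ge b_1$, (\ref{eq:key}) then gives
\begin{equation}\label{eq:comp2}
\bar\rho b+rzv_1^+\le\alpha u_1 .
\end{equation}

\emph{Step 2: if $G=0$ and $d<1$ at some $t\in[t_0,t_1]$, then $\dot G(t)<0$.} We have $\dot b=gb-2\lambda c\dot d+\eps\lambda u$. Using this, (\ref{eq:partial}), (\ref{eq:G}), and $g+\beta Sd=\beta Sd^*$, we find that at such a time
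\begin{equation}\label{eq:Gdot}
\dot G=|g|(2w-\beta Sd^*m)-Z,
\end{equation}
where
\[
2w:=2v-\rho m-\lambda x,\qquad Z:=(\alpha+2\eps\lambda)u-(\rho-\lambda)b-rv .
\]
Note that $Z>\alpha u-\bar\rho b-rv$. If $v\le0$, then $w\le0$, and $Z>0$ by (\ref{eq:comp2}). So assume $v>0$.

Inequality (\ref{eq:v}) uses only $\dot d\le gd\le0$. It shows that $v>0$ on $[t,t_1]$, and so $m\le m_1$. By (\ref{eq:key}) and (\ref{eq:comp}),
\begin{equation}\label{eq:m}
\kappa m\le2kd_1^2,\qquad v\le z(\kappa+\lambda_1)m_1-\tfrac12kd^2\le zv_1-\tfrac12kd\Delta .
\end{equation}
Let $L:=\kappa+\lambda+r/2$. Since $\alpha\ge(\kappa+\lambda)d$, (\ref{eq:comp}), (\ref{eq:comp2}), and (\ref{eq:m}) give
\[
Z>k\Delta(\alpha+rd/2)\ge k\Delta d_1L\ge\frac{\Delta}{d_1m}\cdot\frac{\kappa Lm^2}{2}.
\]
On the other hand, $|g|=\beta S(d-d^*)$. Maximizing a quadratic in $\beta S$ gives
\[
|g|(2w-\beta Sd^*m)\le(d-d^*)\frac{(w^+)^2}{d^*m}\le\frac{\Delta}{d_1m}(w^+)^2 .
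\]
By (\ref{eq:Gdot}), it suffices to show that $2w\le Lm$ and $w\le\kappa m$.

The first inequality follows from $kd^2\ge\kappa m/2$ and
\begin{equation}\label{eq:w}
2w\le(2r+\rho+\lambda)m-kd^2 .
\end{equation}
For the second, $G=0$ and (\ref{eq:A2}) imply
\[
0\ge gm=A-b=ud+v-\lambda m-\rho x+h(\pi-c/2)-b/2 .
\]
Since $\pi>\bar c/2$ and $m\le k/(2r)$,
\[
h(\pi-c/2)\ge\frac{h(k\eps+u)}{2r}\ge\lambda m+\frac{hu}{2r}.
\]
By (\ref{eq:comp2}), $b\le\alpha u/\bar\rho\le2ud+hu/(2r)$. These three inequalities yield $v\le\rho x$. There are now three cases. If $\lambda\le\rho$, then $w\le\kappa m$ by (\ref{eq:w}). If $\rho\le\lambda\le2\rho$, then $2w\le v-\rho m\le(r+\lambda)m\le2\kappa m$. If $\lambda\ge2\rho$, then $w\le0$. This completes Step 2.

\emph{Step 3: reaching time zero.} Either $G(t_1)>0$ or, by Step 2, $\dot G(t_1)<0$. In both cases $t_0<t_1$. A zero of $G$ in $(t_0,t_1)$ would be a local minimum, which Step 2 excludes. So $G>0$ there, and $g<0$ on $[t_0,t_1)$ by (\ref{eq:G}). If $t_0=0$, we are done.

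Suppose that $t_0>0$. Then $d(t_0)=1$, since otherwise Step 2 would let us extend the interval to the left. Let $\chi:=y-c$, so that $d=1$ exactly when $\chi\ge0$, and $\chi(t_0)=0$. By (\ref{eq:y}), $\dot\chi=-\gamma c-G$ at every zero of $\chi$. Hence $\chi>0$ on a maximal non-empty interval $(s,t_0)$. On this interval $g=-\gamma$, $b=0$, $u>0$, and $v=\kappa m-k/2\le0$. Therefore
\[
\dot G=-\gamma h(\pi-c/2)-\alpha u+(r+\gamma)v<0,
\]
and so $G(s)>0$. If $s>0$, then $\chi(s)=0$ and $\dot\chi(s)<0$, contradicting $\chi>0$ on $(s,t_0)$. Thus $s=0$, and $g=-\gamma$ on $[0,t_0]$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
At a positive zero that is not a trough, $g$ crosses zero strictly downward. An interval without troughs therefore contains at most one positive zero. Recall also that $g<0$ eventually. If there is no trough, the first part holds with $t_1=0$.

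Otherwise there is a last trough $t_1$, because the set of troughs is bounded and is closed in $(0,\infty)$. There is then $t_2\ge t_1$ with $g>0$ on $(t_1,t_2)$ and $g<0$ on $(t_2,\infty)$. Lemmas~\ref{lm:forward} and~\ref{lm:back} give $g<0$ on $[0,t_1)$. This proves the first part. It also shows that there is no trough when $g(0)>0$, which proves the second.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:delay}]
The first part follows from Lemma~\ref{lm:foc}, since $g\le\beta S_0-\gamma<\kappa$.

For the second, fix $\hat g\in(\kappa,\beta-\gamma)$. As long as $g\ge\hat g$ has held since time zero, $1-S=I+\gamma\int_0^tI\,ds\le(1+\gamma/\hat g)I$. Also $d\le\beta\bar\eta I/c_0$. Hence there is $\hat I>0$, independent of $I_0$ and of the equilibrium, such that for $I_0<\hat I$ we have $g>\hat g$ until prevalence reaches $2\hat I$. Let $\hat t$ be the time at which it reaches $\hat I$.

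On the interval of length $\ell:=(\log2)/\beta$ after $\hat t$ we have $I\ge\hat I$. Put $\zeta:=\beta\hat I\underline\eta/2$. If $m\ge\zeta$ somewhere on this interval, then $m(\hat t)\ge\zeta e^{-(\kappa+\beta)\ell}$. Otherwise $d\ge\min\{1,\zeta/\bar c\}$ throughout it, and the definition of $m$ again bounds $m(\hat t)$ from below. In both cases $m(\hat t)\ge\hat m$ for a constant $\hat m>0$ that is independent of $I_0$ and of the equilibrium.

For $t\le\hat t$, since $S(\hat t)>\gamma/\beta$,
\[
m(t)\ge e^{-\kappa(\hat t-t)}\frac{S(\hat t)}{S(t)}\hat m\ge\frac{\gamma\hat m}{\beta}\Big(\frac{I(t)}{\hat I}\Big)^{\kappa/\hat g}.
\]
On the other hand, $h\eta\le\beta\bar\eta I$. As $\kappa/\hat g<1$, there is a constant $\underline I\in(0,\hat I)$ such that $h\eta<m$ whenever $t\le\hat t$ and $I(t)\le\underline I$. At these times $d=0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:given}]
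With the cost path fixed, (\ref{eq:diff}) holds with $\phi=0$ and $y=h\eta$. The best response is therefore unique, and the fixed-point argument for Proposition~\ref{prop:exist} gives existence, with no need to truncate $h$. In equilibrium $\eta>0$, $d=\min\{1,h\eta/c\}$, and $\dot\eta=\rho\eta-\pi+c\omega$. Let
\[
F:=\frac uc-\frac{\dot\eta+\eps^2c}{\eta}.
\]
The growth rate of $h\eta/c$ is $g-F-\eps^2c/\eta$. Where $d<1$, it follows that $\dot g=\beta Sd(F-g)$.

Consider a time $t$ with $g\le0$ and $F=0$. The growth rate of $h\eta/c$ is negative there, because either $\eps>0$ or $g=-\gamma$. We claim that, at $t$,
\begin{equation}\label{eq:claim}
u\ge0\qquad\text{and}\qquad\kappa\dot\eta+\omega u\ge0 .
\end{equation}
Let $(\hat c,\hat\eta)$ solve the equations for $(c,\eta)$ from $t$ on, with distancing frozen at $d(t)$. Write $\hat u$ and $\hat n$ for their derivatives, and $\hat\omega:=\omega(t)$. Then $\hat u$ decays at rate $r$, and the derivative of $\hat n$ is $\rho\hat n+\hat\omega\hat u$.

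If $u(t)<0$, then initially $\hat n/\hat\eta<\hat u/\hat c<0$. Afterward $\hat n$ and $\hat n/\hat\eta$ fall, while $\hat u/\hat c$ rises. If $u(t)\ge0$ but the second inequality in (\ref{eq:claim}) fails, then $\hat u\ge0$, and $\kappa\hat n+\hat\omega\hat u$ is a negative multiple of $e^{\rho s}$ at time $s$. In either case $\hat\eta$ reaches zero in finite time, and $\hat n/\hat\eta<\hat u/\hat c$ until then.

While $d\le d(t)$ we have $c\le\hat c$ and $0<\eta\le\hat\eta$. So $d(t)<1$, and distancing must return to $d(t)$ from below before $\hat\eta$ vanishes. At the first return $g\le0$, and
\[
\frac{\dot\eta}{\eta}=\rho-\frac{\pi-c\hat\omega}{\eta}\le\frac{\hat n}{\hat\eta}<\frac{\hat u}{\hat c}\le\frac uc .
\]
Hence $\dot d<0$ at that time, a contradiction. This proves (\ref{eq:claim}).

At $t$, each one-sided derivative of $\eta F$ equals
\[
\Big(\frac{k\eta}{c}+\eps c\Big)\dot d-\frac{r\eta u}{c}-\frac{1+3\eps^2}{2}u-\rho\dot\eta .
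\]
By (\ref{eq:claim}), $-\rho\dot\eta\le u/2$. Moreover $\dot d\le0$, and either $\dot d<0$, or $d=1$ and $u>0$. The expression is therefore negative. Thus, while $g\le0$, $F$ can cross zero only downward.

Prevalence is integrable and $g(0)>0$, so $g$ has a first zero. There $F\le0$, and so $F<0$ and $g<0$ immediately afterward. Consider a first later time at which one of them vanishes. We have just excluded $F=0$. If $g=0$ and $F<0$, then $\dot g<0$, which is also impossible. Hence $g<0$ forever after its first zero.
\end{proof}

\end{document}
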